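\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Remark}{Remark}[section]
\def\D{\mathbb{D}}\def\E{\mathbb{E}}\def\N{\mathbb{N}}\def\P{\mathbb{P}}
\def\Gc{\mathcal{G}}\def\Hc{\mathcal{H}}\def\Jc{\mathcal{J}}\def\Kc{\mathcal{K}}
\def\Pc{\mathcal{P}}\def\Sc{\mathcal{S}}\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Moderate deviations for JSQ($d$) with general service times]{Moderate Deviation Principle for Join-The-Shortest-Queue-d Systems with General Service Times}
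\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of $n$ servers under the Join-the-Shortest-Queue-$d$ policy is studied for fixed $d$ on a finite time interval, without assuming exponential service times. For Poisson arrivals, a moderate deviation principle (MDP) for the occupancy process is proved over the whole moderate range. It covers first-in-first-out (FIFO) servers with any service time distribution on $(0,\infty)$, and all local service disciplines if the initial queue lengths are bounded. The MDP holds in the uniform norm on $l^p$-valued paths, $1\le p\le\infty$, when the deterministic initial states converge in $l^p$ faster than the deviation scale; for $p=1$ a tail condition is added. For FIFO servers it extends to exogenous arrival streams that satisfy an MDP with a Brownian rate function. The proofs treat the occupancy process as a fixed point of a random map built from independent queues. As a case study, the rate function is computed in closed form for exponential service times.
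\end{abstract}
\maketitle

\section{Introduction}

Consider $n$ parallel servers fed by one dispatcher, which receives tasks at rate $n\lambda$, $\lambda>0$. For each task the dispatcher samples $d$ distinct servers uniformly and chooses one with the fewest tasks, breaking ties uniformly. This is the JSQ($d$) policy. Throughout, $d$ is fixed and time runs over a finite interval $[0,T]$.

Write $X^n_k(t)$ for the queue length of server $k$ and $Q^n_i(t):=\frac1n\#\{k:X^n_k(t)\ge i\}$ for the occupancy process, and let $Q$ be its deterministic limit. Fix a positive sequence with
\begin{equation}\label{eq:an}
a(n)\to0,\qquad a(n)\sqrt n\to\infty .
\end{equation}
Wang and Wu \cite[Theorem 3.1]{WW} proved a moderate deviation principle (MDP) for $a(n)\sqrt n(Q^n-Q)$ in the Skorokhod space of $l^2$-valued paths, when inter-arrival and service times are both exponential. We remove both distributional assumptions and strengthen the topology.

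Our first result, Theorem \ref{thm:MDP}, keeps Poisson arrivals. It applies to first-in-first-out (FIFO) servers with an arbitrary service time distribution on $(0,\infty)$, which need not have a density or any finite moment. If the initial queue lengths are bounded, it applies to every local discipline, including processor sharing, size-based scheduling, finite buffers and abandonment. The MDP holds for every sequence \eqref{eq:an}, in the uniform norm on $l^p$-valued paths, $1\le p\le\infty$. The hypothesis on the initial states is that of \cite{WW} with $l^p$ in place of $l^2$, plus a tail condition when $p=1$. The case $p=1$ gives an MDP for the total number of tasks, which is not a continuous functional on $l^2$. The rate function is described by a linear Volterra equation whose kernel is the response of one queue to an inserted task.

Our second result, Theorem \ref{thm:general}, concerns FIFO servers. It replaces the Poisson stream by any exogenous stream satisfying an MDP with a Brownian rate function. Renewal streams with an exponential moment and equally spaced arrivals are examples.

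For exponential service times, the mean field limit of JSQ($d$) goes back to \cite{Mitz,VDK}. Chaoticity, a central limit theorem and strong approximations are in \cite{Gr00,Gr05,LN}. For $d$ growing with $n$, fluctuations and large deviations are studied in \cite{BBD,BW25}. The proof in \cite{WW} builds on \cite{BDG,BW17} and uses a Markovian equation for $Q^n$, which is not available here. For general service times, Bramson, Lu and Prabhakar \cite{BLP} study asymptotic independence, and Aghajani and Ramanan \cite{AR} prove a hydrodynamic limit for FIFO servers with renewal arrivals and a service density. Those results concern the law of large numbers scale, and we know of no earlier MDP for JSQ($d$) with general service times. MDPs for other non-Markovian systems appear in \cite{GGZ,Puh}.

Several ideas used below are classical. We construct arrivals by thinning, as in \cite{BM}, and compare with independent nonlinear processes, as in \cite{Szn,Gr00}. Viewing a particle system as a fixed point of an empirical map goes back to Tanaka \cite{Tan}, and our linearization resembles that of Z-estimators \cite[Section 3.3]{VW}. The main work is to control this linearization on the exponential scale, uniformly in time and in $l^1$, although a queue depends discontinuously on its input.

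Section \ref{sec:model} constructs the model and its limit. Section \ref{sec:MDP} states the MDP for Poisson arrivals, and Section \ref{sec:proof} proves it. General arrival streams are treated in Section \ref{sec:general}. Section \ref{sec:case} evaluates the rate function for exponential service times and recovers the one in \cite{WW}.

\section{Model setup and law of large numbers}\label{sec:model}

Let $\N:=\{0,1,\dots\}$ and $n\ge2d$. Sequences in $l^p$ are indexed by $i\ge1$, and $l^\infty$ stands for the sequences tending to zero. We use the conventions $q_0=1$ for occupancy vectors and $z_0=0$ for their perturbations. Let $\D_p$ be the Banach space of c\`adl\`ag paths $[0,T]\to l^p$ with norm $\|z\|_p:=\sup_t\|z(t)\|_{l^p}$, and $\D$ the space of real c\`adl\`ag paths with the supremum norm. Products carry the sum of the norms. Put
\[
\eps=\eps_n:=\frac1{a(n)\sqrt n},\qquad V(x):=(\one_{\{x\ge i\}})_{i\ge1}.
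\]
Positive constants $c,C$ do not depend on $n$ and may change from line to line.

A server is described by a \emph{mark} $\xi$ in a measurable space. The mark contains the initial length $x=x(\xi)$ and all private randomness of the server, such as its successive service requirements. If tasks arrive at the epochs of a finite set $A\subset(0,T]$, the queue length is
\[
X(t)=x+A(t)-D(\xi,A,t)\ge0,\qquad A(t):=|A\cap(0,t]|.
\]
The departure count $D$ is a fixed, jointly measurable, $\N$-valued function. It is nondecreasing and right continuous in $t$, vanishes at $t=0$, and depends on $A$ only through $A\cap(0,t]$. This is what we mean by a local discipline. In the $n$-th system the initial lengths $x_k=X^n_k(0)$ are deterministic, and the marks $\xi_k$ are independent with laws $\nu_{x_k}$, for a fixed family $(\nu_x)$. The marks, the arrival stream and the dispatcher's samples are mutually independent. A task arriving at time $s$ is routed using the lengths at time $s-$.

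\begin{Condition}\label{con:server}
There are a measurable $\kappa(\xi)\ge0$ and $\theta>0$ such that $D(\xi,A,T)\le\kappa(\xi)+|A|$ for all $A$, and $\sup_x\int e^{\theta\kappa}d\nu_x<\infty$. Here and below, $x$ ranges over the initial lengths that occur for some $n$.
\end{Condition}

\begin{Remark}\label{rmk:examples}
\emph{(a)} A FIFO server has $\xi=(x,S_1,S_2,\dots)$ with $S_j>0$. Its $j$-th task leaves at time
\begin{equation}\label{eq:FIFO}
\max_{i\le j}\,(\alpha_i+S_i+\dots+S_j),
\end{equation}
where $\alpha_i$ is the arrival epoch of its $i$-th task, and $\alpha_i=0$ for $i\le x$. For such servers we take $\kappa:=\#\{j:S_1+\dots+S_j\le T\}$, so that $D\le\kappa$. Suppose $S_2,S_3,\dots$ are i.i.d.\ with any fixed law on $(0,\infty)$, while $S_1$, possibly a residual time, is arbitrary. Then $\P(\kappa>j)\le e^T(\E e^{-S_2})^j$, and Condition \ref{con:server} holds.

\emph{(b)} If the initial lengths are uniformly bounded, every local discipline satisfies Condition \ref{con:server} with $\kappa=x$. A task lost to a full buffer is counted as an immediate departure.
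\end{Remark}

Let $\mu^n$ be the empirical law of $x_1,\dots,x_n$. Let $\mu$ be a probability law on $\N$, and set $Q_i(0):=\sum_{x\ge i}\mu_x$. Fix $p\in[1,\infty]$.

\begin{Condition}\label{con:initial}
$a(n)\sqrt n\,\|Q^n(0)-Q(0)\|_{l^p}\to0$. If $p=1$, then also $\sum_x\sqrt{\mu_x}<\infty$.
\end{Condition}

By the Cauchy--Schwarz inequality, the last requirement holds if $\mu$ has a moment of some order greater than one. By Scheff\'e's lemma, Condition \ref{con:initial} gives $\mu^n\to\mu$ in total variation. Both conditions are assumed from now on.

Until Section \ref{sec:general}, the arrival stream $E^n$ is Poisson with rate $n\lambda$. Set $\pi_n(v):=\prod_{m=0}^{d-1}\frac{nv-m}{n-m}$ and
\[
r^n_j(q):=\frac{\pi_n(q_j)-\pi_n(q_{j+1})}{q_j-q_{j+1}},\qquad r_j(q):=\sum_{m=0}^{d-1}q_j^mq_{j+1}^{d-1-m},\qquad j\in\N .
\]
The first expression is used only for occupancy vectors of the $n$-th system with $q_j>q_{j+1}$. In state $q$, a given server of length $j$ receives the next task with probability $r^n_j(q)/n\le d/n$. The coefficients of $\pi_n(v)-v^d$ are $O(1/n)$. Hence there is $L\ge1$ such that
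\begin{equation}\label{eq:Lip}
|r^n_j(q)-r_j(q)|\le L/n,\qquad |r_j(q)-r_j(\bar q)|\le L\|q-\bar q\|_{l^\infty},
\end{equation}
the second bound holding for all $q,\bar q$ with entries in $[-1,2]$.

Give the servers independent Poisson random measures $N_k$ on $(0,T]\times(0,d)$, with intensity $\lambda\,ds\,du$ and independent of the marks. Let server $k$ accept its point $(s,u)$ as an arrival if $u\le r^n_{X^n_k(s-)}(Q^n(s-))$, and let $A^n_k$ be the set of accepted epochs. The $n$ thresholds always sum to $n$. So each point of the superposition is accepted with conditional probability $1/d$, and an accepted point is allocated with the JSQ($d$) probabilities. This construction therefore gives the correct law of $(E^n,Q^n)$.

Next consider one server with input $\zeta=(\xi,N)$. Let $\P_x$ be the law of $\zeta$ when $\xi\sim\nu_x$, and put
\[
\P_*:=\sum_x\mu_x\P_x,\qquad \P^n:=\sum_x\mu^n_x\P_x .
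\]
Let $\Sc$ be the set of time coordinates of $N$, let $\Hc:=\sigma(\xi,\Sc)$, and let $\Gamma:=1+\kappa+2|\Sc|$. Then $\sup_x\E_xe^{\theta\Gamma}<\infty$. As $A$ ranges over subsets of $\Sc$, all resulting queue lengths lie in one interval of length $\Gamma$ containing $x$, and each path has at most $\Gamma$ jumps.

For deterministic $q\in\D_\infty$, define $A^q$ and $X^q$ recursively by accepting $(s,u)\in N$ if $u\le r_{X^q(s-)}(q(s-))$. Given a function $h\ge0$, call the point \emph{marginal} if $|u-r_{X^q(s-)}(q(s-))|\le h(s)$. Let $B(q,h)$ be the event that some point is marginal. Given $\Hc$, the heights $u$ are independent and uniform, and each threshold depends only on earlier heights. Thus
\begin{equation}\label{eq:marginal}
\P_x(B(q,h)\mid\Hc)\le\frac2d\sum_{s\in\Sc}h(s),\qquad \P_x(B(q,h))\le2\lambda\int_0^Th(s)\,ds .
\end{equation}

\begin{Proposition}[LLN limit]
There is a unique $Q\in\D_\infty$ with entries in $[0,1]$ such that $Q=\Psi(Q)$, where $\Psi(q)(t):=\E_*V(X^q(t))$.
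\end{Proposition}

\begin{proof}
Dominated convergence gives $\Psi(q)-Q(0)\in\D_1$. Take $h(s)=L\|q(s-)-\bar q(s-)\|_{l^\infty}\one_{\{s\le t\}}$. Outside $B(q,h)$ we have $X^q=X^{\bar q}$ on $[0,t]$. Hence
\[
\|\Psi(q)(t)-\Psi(\bar q)(t)\|_{l^\infty}\le2\lambda L\int_0^t\|q(s)-\bar q(s)\|_{l^\infty}ds,
\]
and Picard iteration applies.
\end{proof}

The convergence $\|Q^n-Q\|_p\to0$ in probability is contained in Theorem \ref{thm:MDP}. Note that $Q$ can jump when service times have atoms.

\section{Moderate deviation principles}\label{sec:MDP}

Write $\bar X:=X^Q$ and $\bar A:=A^Q$. Let $X^{(s)}$ be the queue obtained by inserting an arrival at time $s$ and continuing to apply the acceptance rule for $Q$ to the modified queue. Let $r_j'(q)[z]$ be the derivative of $r_j$ at $q$ in the direction $z$. Define
\begin{equation}\label{eq:K}
(\Kc z)(t):=\lambda\int_0^t\E_*\Big[r'_{\bar X(s-)}(Q(s))[z(s)]\,\big(V(X^{(s)}(t))-V(\bar X(t))\big)\Big]ds .
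\end{equation}
We have $|X^{(s)}-\bar X|\le2\Gamma$, and $X^{(s)}=\bar X$ before time $s$. By dominated convergence $\Kc$ maps $\D_\infty$ into $\D_1$, and $\|(\Kc z)(t)\|_{l^1}\le C\int_0^t\|z(s)\|_{l^\infty}ds$. The Neumann series then shows that $1-\Kc$ has a bounded inverse on every $\D_p$.

Next put
\[
U(t):=V(\bar X(t))-V(x),\qquad \mathring U:=U-\E_xU,\qquad M(t):=\bar A(t)-\lambda\int_0^tr_{\bar X(s)}(Q(s))\,ds,
\]
where $x=x(\xi)$. The process $M$ is a martingale under each $\P_x$. For $\psi\in L^2(\P_*)$, with norm $\|\psi\|$, define
\[
e_\psi(t):=\E_*[\psi M(t)],\qquad w_\psi(t):=\E_*[\psi\mathring U(t)],\qquad \Gc(\psi):=(1-\Kc)^{-1}w_\psi .
\]
Thus $\Gc(\psi)$ is the unique solution of the Volterra equation $\eta=\Kc\eta+w_\psi$.

We say that random paths $Y^n$ \emph{satisfy the MDP with rate function $I$} if the sets $\{I\le R\}$ are norm compact and, for all paths $\eta$, all $\delta>0$ and all $R\ge0$,
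\begin{equation}\label{eq:def}
\begin{aligned}
\liminf_{n\to\infty} a^2(n)\log\P(\|Y^n-\eta\|<\delta)&\ge-I(\eta),\\
\limsup_{n\to\infty} a^2(n)\log\P\big(\dist(Y^n,\{I\le R\})>\delta\big)&\le-R .
\end{aligned}
\end{equation}
This is the Freidlin--Wentzell form of the large deviation principle with speed $a^2(n)$. It is equivalent to the usual bounds for sets in the cylinder $\sigma$-field, with interiors and closures taken in the uniform norm. In particular, it implies the principle for the Skorokhod topology. Set
\[
Z^n:=a(n)\sqrt n\,(Q^n-Q),\qquad H^n(t):=a(n)\sqrt n\,\big(E^n(t)/n-\lambda t\big).
\]

\begin{Theorem}[MDP with Poisson arrivals]\label{thm:MDP}
Let $1\le p\le\infty$. Assume Poisson arrivals, \eqref{eq:an}, and Conditions \ref{con:server} and \ref{con:initial}. Then $Z^n$ satisfies the MDP in $\D_p$ with rate function
\[
I(\eta):=\inf\big\{\tfrac12\|\psi\|^2:\psi\in L^2(\P_*),\ \eta=\Gc(\psi)\big\}.
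\]
Moreover, $(H^n,Z^n)$ satisfies the MDP in $\D\times\D_p$ with rate function
\[
I(e,\eta):=\inf\big\{\tfrac12\|\psi\|^2:e=e_\psi,\ \eta=\Gc(\psi)\big\}.
\]
\end{Theorem}

The contraction principle for bounded linear maps gives the following.

\begin{Corollary}
Under the assumptions of Theorem \ref{thm:MDP}, the scaled deviation $(Z^n_i-Z^n_{i+1})_{i\ge0}$ of the empirical queue length law satisfies the MDP for $l^p$-valued paths, with rate function $y\mapsto\inf\{I(\eta):\eta_i-\eta_{i+1}=y_i,\ i\ge0\}$. If $p=1$, then $a(n)\sqrt n\,(\frac1n\sum_kX^n_k-\sum_{i\ge1}Q_i)$ satisfies the MDP in $\D$, with rate function $y\mapsto\inf\{I(\eta):\sum_i\eta_i=y\}$.
\end{Corollary}

\section{Proof of Theorem \ref{thm:MDP}}\label{sec:proof}

Call a sequence of events $\Omega_n$ \emph{negligible} if $a^2(n)\log\P(\Omega_n)\to-\infty$. Since $a^2(n)n\eps^2=1$, a bound $C\exp(-cn\eps^\alpha)$ with $\alpha<2$ suffices. A subscript $k$ means that a single-server object is evaluated at $\zeta_k=(\xi_k,N_k)$. Put
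\[
Y^n[q]:=\frac1n\sum_kV(X^q_k),\qquad W^n:=\frac{Y^n[Q]-Q}\eps,\qquad M^n:=\frac1{n\eps}\sum_kM_k .
\]
All these sums have independent terms. We reduce the theorem to three properties: stability, linear response, and an MDP for independent queues.

\begin{Condition}\label{con:MDP}
\emph{(a)} There is $C_0$ such that, for every $\delta>0$ and all deterministic $q^n\in\D_\infty$ with entries in $[-1,2]$, the following events are negligible:
\[
\Big\{\|Y^n[q^n]-q^n\|_\infty\le\delta\eps,\quad \frac1n\sum_k\Gamma_k\one_{\{A^n_k\ne A^{q^n}_k\}}>C_0\delta\eps\Big\}.
\]
\emph{(b)} For $z\in\D_\infty$ and $\delta>0$, the events $\{\|Y^n[Q+\eps z]-Y^n[Q]-\eps\Kc z\|_1>\delta\eps\}$ are negligible.

\noindent\emph{(c)} $(M^n,W^n)$ satisfies the MDP in $\D\times\D_p$ with rate function $\inf\{\frac12\|\psi\|^2:(e,w)=(e_\psi,w_\psi)\}$.
\end{Condition}

\begin{Proposition}
Condition \ref{con:MDP} implies the conclusions of Theorem \ref{thm:MDP}.
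\end{Proposition}

\begin{proof}
Fix $(e,w)\in\D\times\D_p$ and $\delta>0$. Let $z:=(1-\Kc)^{-1}w$ and $q^n:=Q+\eps z$. The estimates below hold on $\{\|M^n-e\|+\|W^n-w\|_p\le\delta\}$, outside negligible events. Since $z=w+\Kc z$,
\[
Y^n[q^n]-q^n=\big(Y^n[q^n]-Y^n[Q]-\eps\Kc z\big)+\eps(W^n-w).
\]
By (b), this has $\D_p$ norm at most $2\delta\eps$. By (a), $\|Q^n-Y^n[q^n]\|_1\le2C_0\delta\eps$. Hence $\|Z^n-z\|_p\le2(1+C_0)\delta$.

Now let $\rho_k(s):=r^n_{X^n_k(s-)}(Q^n(s-))$ and $\bar\rho_k(s):=r_{\bar X_k(s-)}(Q(s-))$. Since $\sum_k\rho_k=n$,
\[
m^n(t):=n\eps(H^n-M^n)(t)=\sum_k\int_{(0,t]\times(0,d)}\big(\one_{\{u\le\rho_k(s)\}}-\one_{\{u\le\bar\rho_k(s)\}}\big)\big(N_k(ds\,du)-\lambda\,ds\,du\big).
\]
Apply (a) to the constant sequence $Q$, with $\|w\|_p+\delta$ in place of $\delta$. It shows that $A^n_k\ne\bar A_k$ for at most $Cn\eps$ servers and that $\|Q^n-Q\|_\infty\le C\eps$. By \eqref{eq:Lip},
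\[
\langle m^n\rangle_T=\lambda\sum_k\int_0^T|\rho_k-\bar\rho_k|\,ds\le Cn\eps .
\]
For $0<\beta\le1$ the processes $\exp(\pm\beta m^n-\beta^2\langle m^n\rangle)$ are supermartingales. Taking $\beta$ small gives
\[
\P\big(\|m^n\|>\delta n\eps,\ \langle m^n\rangle_T\le Cn\eps\big)\le2e^{-cn\eps}.
\]
Hence $\|H^n-e\|\le2\delta$.

Let $\Lambda(e,w):=(e,(1-\Kc)^{-1}w)$, an isomorphism of $\D\times\D_p$. We have shown that, up to negligible events, $(H^n,Z^n)$ is within $(4+2C_0)\delta$ of $\Lambda(e,w)$ whenever $(M^n,W^n)$ is within $\delta$ of $(e,w)$. Together with (c), this gives the lower bound in \eqref{eq:def}. For the upper bound, apply it at each point of a finite $\delta/2$-net of a level set in (c). The MDP for $Z^n$ follows by projection.
\end{proof}

\subsection{Verification of Condition \ref{con:MDP} (a)}

We use a variant of Yurinskii's inequality \cite{Yur}.

\begin{Lemma}\label{lm:conc}
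Let $f=f(\zeta_1,\dots,\zeta_n)$ and $0\le g_k\le c_1\Gamma$. Suppose that replacing $\zeta_k$ by $\zeta_k'$ changes $f$ by at most $g_k(\zeta_k)+g_k(\zeta_k')$. If $v\ge\sum_k\E[g_k^2(\zeta_k)e^{\theta\Gamma_k/4}]$, then
\[
\P(|f-\E f|\ge y)\le2\exp\big(-c\min\{y^2/v,\,y\}\big),\qquad y>0,
\]
where $c$ depends only on $c_1$ and $\theta$.

In particular, suppose $f_k=f_k(\zeta_k)$ satisfies $|f_k|\le C\Gamma_k\one_{B_k}$, where $B_k\in\sigma(\zeta_k)$ and $\P(B_k\mid\Hc_k)\le C\eps\Gamma_k$. Then $\{|\sum_k(f_k-\E f_k)|>\delta n\eps\}$ is negligible for each $\delta>0$.
\end{Lemma}

\begin{proof}
The Doob martingale differences $d_k$ of $f$ satisfy $|d_k|\le g_k+\E g_k$. Let $0<\beta\le\theta/(8c_1)$. The function $\varphi(y)=y^2e^{\beta y}$ is convex and increasing on $[0,\infty)$, so
\[
\E[e^{\pm\beta d_k}\mid\zeta_1,\dots,\zeta_{k-1}]\le1+\tfrac{\beta^2}2\E\varphi(2g_k)\le\exp\big(2\beta^2\E[g_k^2e^{\theta\Gamma_k/4}]\big).
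\]
Apply Markov's inequality with $\beta=\min\{y/(4v),\theta/(8c_1)\}$. In the special case one may take $v=Cn\eps$.
\end{proof}

\begin{Proposition}
Condition \ref{con:MDP} \emph{(a)} holds.
\end{Proposition}

\begin{proof}
Fix an integer $m\ge11\lambda LT$. For $1\le l\le m$, set $h:=4^lL\delta\eps$ on $((l-1)T/m,lT/m]$. Let $y_l$ be the fraction of servers having a marginal point for $(q^n,h)$ by time $lT/m$. By \eqref{eq:marginal},
\[
\E y_l\le\frac{2\lambda LT\delta\eps}m\sum_{j=1}^l4^j\le\frac14\,4^l\delta\eps .
\]
By Lemma \ref{lm:conc}, outside a negligible event $y_l\le\frac124^l\delta\eps$ for every $l$. Assume this, and also that $\|Y^n[q^n]-q^n\|_\infty\le\delta\eps$ and $1/n\le\delta\eps$.

We claim that every server makes the same decisions in $A^n_k$ and $A^{q^n}_k$ before its first marginal point. Argue by induction over the points of all the $N_k$, in time order. Consider a point of server $k$ at time $s\in((l-1)T/m,lT/m]$, and suppose $k$ has no marginal point in $(0,s]$. By induction its two lengths agree at $s-$, and $\|Q^n(s-)-q^n(s-)\|_{l^\infty}\le y_l+\delta\eps$. By \eqref{eq:Lip}, its two thresholds differ by at most
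\[
L(y_l+\delta\eps+1/n)\le L\delta\eps\big(\tfrac124^l+2\big)\le h(s).
\]
The point is not marginal, so the decisions agree. This proves the claim.

Consequently $A^n_k\ne A^{q^n}_k$ implies $B_k(q^n,h)$. By \eqref{eq:marginal}, the mean of $\frac1n\sum_k\Gamma_k\one_{B_k(q^n,h)}$ is at most $C\delta\eps$, with $C$ independent of $\delta$ and $q^n$. Lemma \ref{lm:conc} gives the result with $C_0=C+1$.
\end{proof}

\subsection{Verification of Condition \ref{con:MDP} (b)}

Let $\Jc$ be the set of all jump times of $A(\cdot)+D(\xi,A,\cdot)$, as $A$ ranges over the subsets of $\Sc$. This set is finite and is determined by $(\xi,\Sc)$. It lets us discretize time for all acceptance rules at once.

\begin{Lemma}\label{lm:partition}
For each $\gamma\in(0,1)$ there are $i_0\in\N$ and a partition $0=t_0<\dots<t_m=T$ of mesh at most $\gamma$ such that $\P_*(G_l)\le\gamma$ for $0\le l\le m$, where
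\[
G_l:=\{x+\Gamma>i_0\}\cup\{\Jc\cap(t_l,t_{l+1})\ne\emptyset\}\quad(l<m),\qquad G_m:=\{x+\Gamma>i_0\}.
\]
\end{Lemma}

\begin{proof}
Since $\Jc$ is finite, each $t\in[0,T]$ is the centre of an open interval $O_t$ such that $\Jc$ meets $O_t\setminus\{t\}$ with probability at most $\gamma/2$. Take a finite subcover of $[0,T]$. Choose a partition containing the centres, with mesh below both $\gamma$ and a Lebesgue number of the subcover. Then take $i_0$ large.
\end{proof}

Let $T_l:=[t_l,t_{l+1})$ for $l<m$, and $T_m:=\{T\}$. For $t\in T_l$ define
\[
(\Pi z)(t):=(z_1(t_l),\dots,z_{i_0}(t_l),0,\dots),
\]
and $(\Pi e)(t):=e(t_l)$ for real paths. Outside $G_l$, for every $A\subset\Sc$, both $A(\cdot)$ and the queue length are constant on $T_l$, and the queue length never exceeds $i_0$. Also $G_l\in\Hc$, and $\P^n(G_l)\le2\gamma$ for large $n$.

\begin{Lemma}\label{lm:derivative}
Let $z\in\D_\infty$ and $\Delta^n:=V(X^{Q+\eps z})-V(\bar X)$. Then $\eps^{-1}\E_*\Delta^n_i(t)\to(\Kc z)_i(t)$ for all $i,t$.
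\end{Lemma}

\begin{proof}
If $d=1$, both sides vanish. Let $d\ge2$, let $F(A)$ be the indicator that the queue with arrivals $A$ has length at least $i$ at time $t$, and let $\hat r_j:=(r_j\vee0)\wedge d$. For $s\in\Sc$, let $A^{n,s,+}$ use the rule for $Q$ before $s$, accept the point at $s$, and use the rule for $Q+\eps z$ afterwards. Define $A^{n,s,-}$ likewise, but rejecting the point at $s$. Change the rule at one point of $\Sc$ at a time, and integrate out the height of that point. This gives
\[
\E_*\Delta_i^n(t)=\frac1d\,\E_*\sum_{s\in\Sc}\Big(\hat r_{\bar X(s-)}\big((Q+\eps z)(s-)\big)-r_{\bar X(s-)}(Q(s-))\Big)\big(F(A^{n,s,+})-F(A^{n,s,-})\big).
\]
Each summand is bounded by $L\|z\|_\infty\eps$ for large $n$.

We use the Mecke formula \cite[Theorem 4.1]{LP}: for bounded measurable $\Phi$,
\[
\E_*\sum_{(s,u)\in N}\Phi(s,\xi,N\setminus\{(s,u)\})=\lambda d\int_0^T\E_*\Phi(s,\xi,N)\,ds .
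\]
Now $\P_*(\bar X(s-)=j)=Q_j(s-)-Q_{j+1}(s-)$, and $0<r_j(Q(s-))<d$ whenever this probability is positive. So almost surely $0<r_{\bar X(s-)}(Q(s-))<d$ for all $s\in\Sc$. The first factor in each summand, divided by $\eps$, therefore tends to $r'_{\bar X(s-)}(Q(s-))[z(s-)]$.

Almost surely no height equals a limiting threshold. Hence $A^{n,s,\pm}$ eventually coincide with their versions for $z=0$. Dominated convergence and the Mecke formula yield \eqref{eq:K}.
\end{proof}

\begin{Proposition}
Condition \ref{con:MDP} \emph{(b)} holds.
\end{Proposition}

\begin{proof}
Constants here may depend on $z$ but not on $\gamma$. Let $B:=B(Q,L\|z\|_\infty\eps)$. For large $n$ we have $\|\Delta^n\|_1\le\Gamma\one_B$ and $\P_x(B\mid\Hc)\le C\eps\Gamma$. In particular $|\E_x\Delta_i^n(t)|\le C\eps$ uniformly, so the means of $\Delta^n_i(t)$ under $\P^n$ and $\P_*$ differ by $o(\eps)$. Apply Lemmas \ref{lm:conc} and \ref{lm:derivative} to the finitely many pairs $(i,t_l)$ with $i\le i_0$. Outside a negligible event,
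\[
\Big\|\frac1n\sum_k\Pi\Delta^n_k-\eps\Pi\Kc z\Big\|_1\le\gamma\eps .
\]
Next, $\sup_{t\in T_l}\|(\Delta^n-\Pi\Delta^n)(t)\|_{l^1}\le2\Gamma\one_{B\cap G_l}$. Condition on $\Hc$ and use the Cauchy--Schwarz inequality. For large $n$, the right side has mean at most $C\sqrt\gamma\,\eps$ under both $\P^n$ and $\P_*$. By Lemma \ref{lm:conc}, applied for each $l$,
\[
\Big\|\frac1n\sum_k(\Delta^n_k-\Pi\Delta^n_k)\Big\|_1\le C\sqrt\gamma\,\eps
\]
outside a negligible event. By Lemma \ref{lm:derivative} and Fatou's lemma, $\|\Kc z-\Pi\Kc z\|_1\le C\sqrt\gamma$. Combine the three estimates and take $\gamma$ small.
\end{proof}

\subsection{Verification of Condition \ref{con:MDP} (c)}

Put $\Xi^n:=(n\eps)^{-1}\sum_k(M_k,\mathring U_k)\in\D\times\D_p$.

\begin{Lemma}\label{lm:mean}
The difference $(M^n,W^n)-\Xi^n$ is deterministic and tends to zero, and $\E\|\Xi^n\|\to0$.
\end{Lemma}

\begin{proof}
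The coordinate $U_i$ vanishes identically unless $\Gamma\ge|x-i|$. So $|\E_xU_i(t)|\le Ce^{-\theta|x-i|}$. Also
\[
\E Y^n[Q]-Q=Q^n(0)-Q(0)+\sum_x(\mu^n_x-\mu_x)\E_xU .
\]
By Young's convolution inequality, its $\D_p$ norm is at most $C\|Q^n(0)-Q(0)\|_{l^p}=o(\eps)$. This is the first claim.

Next, let $F_k$ be independent, nondecreasing, right continuous processes with $F_k(0)=0$. We show that
\begin{equation}\label{eq:maximal}
\E\sup_t\Big|\sum_k(F_k(t)-\E F_k(t))\Big|^2\le C\sum_k\E F_k(T)^2 ,
\end{equation}
using standard Gaussian tools \cite{LT,BLM}. By symmetrization, the left side is at most $2\pi\E\sup_t|\sum_k\chi_kF_k(t)|^2$, with independent standard normal $\chi_k$. Condition on the $F_k$ and put $v(t):=\sum_kF_k(t)^2$. For $s<t$ we have $\sum_k(F_k(t)-F_k(s))^2\le v(t)-v(s)$. The Sudakov--Fernique comparison with a Brownian motion at times $v(t)$ bounds the mean of $\sup_t\sum_k\chi_kF_k(t)$ by $\sqrt{v(T)}$. This supremum is nonnegative, and its variance is at most $v(T)$ by the Gaussian Poincar\'e inequality. Symmetry now gives \eqref{eq:maximal}.

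Write $U_i$ as its number of upward jumps minus its number of downward jumps. Each count is at most $\Gamma\one_{\{\Gamma\ge|x-i|\}}$, so \eqref{eq:maximal} gives
\[
\E\sup_t\Big|\sum_k\mathring U_{k,i}(t)\Big|^2\le Cn\sum_x\mu^n_xe^{-\theta|x-i|/2}.
\]
Let $\bar p:=p\wedge2$. Jensen's inequality and subadditivity of $y\mapsto y^{\bar p/2}$, together with Doob's inequality for $M^n$, yield
\[
\E\|\Xi^n\|\le Ca(n)\big(1+\|\sqrt{\mu^n}\|_{l^{\bar p}}\big).
\]
For $p\ge2$ the last norm equals one. Let $p<2$. Each nonzero $\mu^n_x$ is at least $1/n$. Considering the cases $\mu^n_x\le2\mu_x$ and $\mu^n_x>2\mu_x$ separately, we get
\[
\sqrt{\mu^n_x}\le\sqrt{2\mu_x}+2\sqrt n\,|\mu^n_x-\mu_x| .
\]
By Condition \ref{con:initial}, it remains to check that $\sum_x\mu_x^{p/2}<\infty$. This is assumed for $p=1$. For $1<p<2$, the decreasing sequence $Q(0)$ lies in $l^p$, so $Q_i(0)\le Ci^{-1/p}$. H\"older's inequality gives
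\[
\sum_{2^j\le x<2^{j+1}}\mu_x^{p/2}\le2^{j(1-p/2)}Q_{2^j}(0)^{p/2}\le C2^{-j(p-1)/2},
\]
which is summable.
\end{proof}

\begin{Proposition}
Condition \ref{con:MDP} \emph{(c)} holds, and $\Wc\psi:=(e_\psi,w_\psi)$ defines a compact operator from $L^2(\P_*)$ to $\D\times\D_1$.
\end{Proposition}

\begin{proof}
By Lemma \ref{lm:mean} it suffices to treat $\Xi^n$. Take $\gamma$ and the partition from Lemma \ref{lm:partition}. For $t\in T_l$,
\[
|(M-\Pi M)(t)|+\|(U-\Pi U)(t)\|_{l^1}\le g^{(l)}:=3\Gamma\one_{G_l}+\lambda d\gamma .
\]
The mean of $(g^{(l)})^2e^{\theta\Gamma/4}$ is at most $C\sqrt\gamma$ under $\P_*$, and under $\P^n$ for large $n$. By the Cauchy--Schwarz inequality, $\Wc-\Pi\Wc$ has operator norm at most $C\gamma^{1/4}$. Thus $\Wc$ is compact. The level sets in (c) are the images under $\Wc$ of closed Hilbert balls, so they are compact.

Apply Lemma \ref{lm:conc} to $f=n\eps\sup_{t\in T_l}\|(\Xi^n-\Pi\Xi^n)(t)\|$, with $g_k=g^{(l)}$ and $v=Cn\sqrt\gamma$. Lemma \ref{lm:mean} gives $\E f=o(n\eps)$. Summing over $l$, we obtain
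\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}a^2(n)\log\P(\|\Xi^n-\Pi\Xi^n\|>\delta)\le-c\delta^2/\sqrt\gamma,
\end{equation}
with $c$ independent of $\gamma$ and $\delta$.

Let $\ell$ be a linear functional on the finite-dimensional range of $\Pi$. A Taylor expansion, the uniform exponential moment of $\Gamma$, and $\mu^n\to\mu$ give
\[
a^2(n)\log\E e^{\ell(\Pi\Xi^n)/a^2(n)}=\eps^{-2}\sum_x\mu^n_x\log\E_xe^{\eps\ell(\Pi M,\Pi\mathring U)}\to\tfrac12\E_*\big[\ell(\Pi M,\Pi\mathring U)^2\big].
\]
The limit is finite and differentiable in $\ell$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\Pi\Xi^n$ satisfies the MDP with its Legendre transform, which is $y\mapsto\inf\{\frac12\|\psi\|^2:\Pi\Wc\psi=y\}$.

Given $R$ and $\delta$, choose $\gamma$ so that $c\delta^2/\sqrt\gamma>R$ and $\|\Wc\psi-\Pi\Wc\psi\|\le\delta$ whenever $\frac12\|\psi\|^2\le R$. The bounds \eqref{eq:def} for $\Pi\Xi^n$ and \eqref{eq:approx} then give, for $\Xi^n$ and radius $3\delta$, the upper bound at level $R$ and the lower bound at every point of rate at most $R$. Since $R$ and $\delta$ are arbitrary, (c) follows.
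\end{proof}

This completes the proof of Theorem \ref{thm:MDP}.

\section{Moderate deviation principle with general arrivals}\label{sec:general}

Let the arrival stream now be a simple counting process $\tilde E^n$ with $\tilde E^n(0)=0$, independent of the marks and samples. Define $\tilde Q^n,\tilde Z^n,\tilde H^n$ as before, with the same $Q$ and $\lambda$. For $\sigma>0$, let $J_\sigma(e):=\frac1{2\sigma^2}\int_0^T\dot e^2dt$ if $e$ is absolutely continuous with $e(0)=0$, and $J_\sigma(e):=\infty$ otherwise. Let $J_0$ be zero at $e=0$ and infinite elsewhere. Write $J:=J_{\sqrt\lambda}$.

Since $\E_*r_{\bar X(s)}(Q(s))=\sum_{j\ge0}(Q_j^d(s)-Q_{j+1}^d(s))=1$, the map $f\mapsto\lambda^{-1/2}\int_0^Tf\,dM$ is an isometry from $L^2[0,T]$ into $L^2(\P_*)$. Let $P$ be the orthogonal projection onto its range, and put
\[
\Sigma:=1-P+\frac\sigma{\sqrt\lambda}P .
\]
If $P\psi=\lambda^{-1}\int f\,dM$, then $e_\psi(t)=\int_0^tf\,ds$. Hence
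\begin{equation}\label{eq:P}
\tfrac12\|P\psi\|^2=J(e_\psi),
\end{equation}
and Theorem \ref{thm:MDP} shows that $H^n$ has rate function $J$.

\begin{Theorem}[MDP with general arrivals]\label{thm:general}
Let $1\le p\le\infty$, and let the servers be FIFO. Assume \eqref{eq:an}, Condition \ref{con:initial}, and Condition \ref{con:server} with the $\kappa$ of Remark \ref{rmk:examples} \emph{(a)}. Suppose $\tilde H^n$ satisfies the MDP in $\D$ with rate function $J_\sigma$, for some $\sigma\ge0$. Then $\tilde Z^n$ satisfies the MDP in $\D_p$ with rate function
\[
I_\sigma(\eta):=\inf\big\{\tfrac12\|\psi\|^2:\eta=\Gc(\Sigma\psi)\big\}.
\]
\end{Theorem}

Equally spaced arrivals satisfy the hypothesis with $\sigma=0$. So does a renewal process sped up by the factor $n$, with $\sigma^2=\lambda^3s^2$, if its positive inter-arrival times have mean $1/\lambda$, variance $s^2$ and an exponential moment; see \cite{PW}.

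For the proof we run the Poisson system and the general system with the same marks and the same samples. The $m$-th task of either system draws the same uniformly random ordered $d$-tuple of distinct servers, and joins the first shortest queue in it. The streams $E^n$ and $\tilde E^n$ are taken independent.

\begin{Lemma}\label{lm:robust}
There is $C_1$ such that, for every continuous $e$ and every $\delta>0$, the events
\[
\big\{\|H^n-e\|<\delta,\ \|\tilde H^n-e\|<\delta,\ \|Z^n-\tilde Z^n\|_1>C_1\delta\big\}
\]
are negligible.
\end{Lemma}

\begin{proof}
Condition on two streams satisfying the first two inequalities, with epochs $\tau_m$ and $\tilde\tau_m$. All estimates below hold for large $n$, uniformly over such streams. The constants $C$ do not depend on $e$ or $\delta$.

\emph{Step 1: the streams.} Delete all tasks with index above $m_*:=E^n(T)\wedge\tilde E^n(T)$. Under FIFO, later tasks do not affect earlier ones, so this changes each occupancy process by at most $2\delta\eps$ in $\D_1$. Note that $m_*\le2\lambda Tn$.

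Let $h:=3\delta\eps/\lambda$. By uniform continuity of $e$, we have $\tilde E^n(t+h)\ge E^n(t)$ and $E^n(t+h)\ge\tilde E^n(t)$ for $t\le T-h$. Hence $|\tau_m-\tilde\tau_m|\le h$ for $m\le m_*$. Similarly, a closed interval of length $4h$ contains at most $15\delta n\eps$ of the $\tau_m$.

\emph{Step 2: the marks.} Give server $k$ the weight $\omega_k:=1+\kappa_k$. Call it heavy if $\omega_k>\eps^{-1/4}$, and light otherwise. Outside a negligible event,
\begin{equation}\label{eq:weights}
\beta_0:=\sum_{k\text{ heavy}}\omega_k\le\delta n\eps,\qquad \sum_{k\text{ light}}\omega_k^3\le Cn .
\end{equation}
Indeed, the first sum has mean $o(n\eps)$, and Lemma \ref{lm:conc} applies to it with $v=n\eps$. By Hoeffding's inequality, the second exceeds its mean by $n$ with probability at most $\exp(-2n\eps^{3/2})$. Condition on marks satisfying \eqref{eq:weights}, and set
\[
\Pc_k:=\{0\}\cup\{S_{k,i}+\dots+S_{k,j}:i\le j\le\kappa_k\}.
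\]
Then $|\Pc_k|+\kappa_k\le\omega_k^2$.

\emph{Step 3: where the systems can differ.} Fix $t_*\in[0,T]$. Initially declare the heavy servers \emph{tainted}, and then process the tasks in order. At step $m$, call server $k$ \emph{suspect} if at least one of the following holds:
\begin{itemize}
\item[(i)] it is tainted;
\item[(ii)] $|\tau_m+v-t_*|\le2h$ for some $v\in\Pc_k$;
\item[(iii)] in the Poisson system, one of its first $\kappa_k$ tasks, either initial or already assigned, has its departure epoch within $2h$ of $\tau_m$.
\end{itemize}
By \eqref{eq:FIFO}, the suspect set is known before the $m$-th sample is drawn. Call step $m$ \emph{bad} if its sample contains a suspect server. In that case, taint all $d$ sampled servers.

We claim that an untainted server has received the same tasks in both systems. Suppose this holds before step $m$. By \eqref{eq:FIFO}, corresponding departure epochs at such a server differ by at most $h$, and those with index above $\kappa_k$ exceed $T$. If (iii) fails, its lengths at $\tau_m-$ and $\tilde\tau_m-$ in the respective systems are therefore equal. So a step that is not bad is routed identically, and the claim follows by induction.

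Now let $t\in[t_*,t_*+h]\cap[0,T]$, and let $k$ be untainted at the end. Then (ii) fails for every task $m$ that $k$ received. So $\tau_m+v-t$ and $\tilde\tau_m+v-t$ have the same sign for all $v\in\Pc_k$, and \eqref{eq:FIFO} shows that the two lengths of $k$ agree at time $t$.

At a tainted server, the two departure counts differ by at most $\kappa_k$. Summed over all servers, the absolute differences of the arrival counts at time $t$ are at most twice the number of bad steps, by (ii) with $v=0$. Put $\bar\omega_k:=\omega_k\wedge\eps^{-1/4}$ and
\[
\beta_m:=\beta_0+\sum_{j\le m,\ j\text{ bad}}\ \sum_{k\text{ in sample }j}\bar\omega_k .
\]
This bounds both the total tainted weight and the number of bad steps up to step $m$. Hence
\begin{equation}\label{eq:beta}
n\|Q^n(t)-\tilde Q^n(t)\|_{l^1}\le3\beta_{m_*},\qquad t\in[t_*,t_*+h]\cap[0,T].
\end{equation}

\emph{Step 4: growth of $\beta_m$.} Let $y_m$ be the total weight of the light servers satisfying (ii) or (iii) at step $m$. By Steps 1 and 2,
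\[
\sum_my_m\le15\delta n\eps\sum_{k\text{ light}}\omega_k(|\Pc_k|+\kappa_k)\le C\delta n^2\eps .
\]
Let $\bar\beta_m$ be the conditional mean of $\beta_m-\beta_{m-1}$ given the earlier samples. Since $\sum_l\bar\omega_l\le Cn$ and $\bar\omega_k\ge1$,
\[
\bar\beta_m\le\sum_{k\text{ suspect}}\frac dn\Big(\bar\omega_k+\frac{d-1}{n-1}\sum_l\bar\omega_l\Big)\le\frac Cn(\beta_{m-1}+y_m).
\]
The increments of $\beta_m$ lie in $[0,d\eps^{-1/4}]$, and $e^y\le1+2y$ on $[0,1]$. Thus
\[
\exp\Big\{d^{-1}\eps^{1/4}\Big(\beta_m-\beta_0-2\sum_{j\le m}\bar\beta_j\Big)\Big\}
\]
is a supermartingale. Except with probability at most $\exp(-\delta n\eps^{5/4}/d)$, we therefore have, for all $m\le m_*$,
\[
\beta_m\le\beta_0+\delta n\eps+2\sum_{j\le m}\bar\beta_j\le C\delta n\eps+\frac Cn\sum_{j<m}\beta_j .
\]
The discrete Gronwall inequality gives $\beta_{m_*}\le C\delta n\eps$.

Finally, cover $[0,T]$ by $O(1/\eps)$ intervals $[t_*,t_*+h]$ and use \eqref{eq:beta}. The union of the exceptional events is negligible, because $a^2(n)\log(1/\eps)-\delta\eps^{-3/4}/d\to-\infty$.
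\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The operator $\Gc\Sigma$ is compact, so $I_\sigma$ has compact level sets. Splitting a control into its components under $P$ and $1-P$, and using \eqref{eq:P}, we find
\begin{equation}\label{eq:Isigma}
I_\sigma(\eta)=\inf_{e:\,J(e)<\infty}\big\{I(e,\eta)-J(e)+J_\sigma(e)\big\}.
\end{equation}
Fix $e$ with $J_\sigma(e)<\infty$, so that also $J(e)<\infty$. Let $O:=\{\|H^n-e\|<\delta\}$ and $\tilde O:=\{\|\tilde H^n-e\|<\delta\}$. The event $O$ is independent of $(\tilde H^n,\tilde Z^n)$, and $\tilde O$ is independent of $(H^n,Z^n)$. Let $o_n$ be the probability of the event in Lemma \ref{lm:robust}.

For the lower bound, these two independence properties give
\[
\P(\tilde O)\,\P(O,\ \|Z^n-\eta\|_p<\delta)\le\P(O)\,\P\big(\|\tilde Z^n-\eta\|_p<(1+C_1)\delta\big)+o_n .
\]
Fix $\rho>0$ and take $(1+C_1)\delta<\rho$. By Theorem \ref{thm:MDP},
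\[
\liminf_{n\to\infty}a^2(n)\log\P(\|\tilde Z^n-\eta\|_p<\rho)\ge-J_\sigma(e)-I(e,\eta)+\inf_{\|f-e\|\le\delta}J(f).
\]
Let $\delta\downarrow0$, use lower semicontinuity of $J$, and optimize over $e$ in \eqref{eq:Isigma}.

For the upper bound, let $\Phi:=\{I_\sigma\le R\}$ and $C_1\delta<\rho$. In the same way,
\[
\P(O)\,\P\big(\tilde O,\ \dist(\tilde Z^n,\Phi)>2\rho\big)\le\P(\tilde O)\,\P\big(O,\ \dist(Z^n,\Phi)\ge\rho\big)+o_n .
\]
Hence $\limsup_na^2(n)\log\P(\tilde O,\ \dist(\tilde Z^n,\Phi)>2\rho)$ is at most
\[
J(e)-\inf_{\|f-e\|\le\delta}J_\sigma(f)-\inf\big\{I(f,\eta):\|f-e\|\le\delta,\ \dist(\eta,\Phi)\ge\rho\big\}.
\]
The level sets are compact, so as $\delta\downarrow0$ both infima tend to their values at $\delta=0$. By \eqref{eq:Isigma}, the limit of the expression is at most $-R$.

Given $\gamma>0$, choose for each $e\in\{J_\sigma\le R\}$ a radius $\delta(e)$ that makes the expression at most $-R+\gamma$. Finitely many of these open balls cover the compact set $\{J_\sigma\le R\}$. The probability that $\tilde H^n$ lies outside their union has exponent at most $-R$. A union bound, followed by $\gamma\downarrow0$, finishes the proof.
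\end{proof}

\section{Explicit rate functions: a case study}\label{sec:case}

Let the servers be FIFO with i.i.d.\ exponential service times of mean one. Then $X^q$ is a birth and death chain, and $y=\Psi(q)$ solves
\begin{equation}\label{eq:forward}
\dot y_i=\lambda\hat r_{i-1}(q)(y_{i-1}-y_i)-(y_i-y_{i+1}),\qquad i\ge1,
\end{equation}
with $\hat r_j=(r_j\vee0)\wedge d$. In particular $\dot Q=b(Q)$, where $b_i(q):=\lambda(q_{i-1}^d-q_i^d)-(q_i-q_{i+1})$. The derivative of $b$ is
\[
b_i'(q)[z]=\lambda d\,(q_{i-1}^{d-1}z_{i-1}-q_i^{d-1}z_i)-(z_i-z_{i+1}).
\]
With $0/0:=0$, define the functions of time
\[
R_i:=Q_{i-1}^d-Q_i^d,\qquad c_i:=\lambda R_i+Q_i-Q_{i+1},\qquad v_i:=R_i/\sqrt{c_i}.
\]
Let $\mathcal L$ be the space of $u\in L^2([0,T]:l^2)$ such that $u_i=0$ a.e.\ on $\{c_i=0\}$.

\begin{Proposition}\label{prop:explicit}
Let $\sigma>0$ and $\eta\in\D_p$. Then $I_\sigma(\eta)<\infty$ if and only if there is $u\in\mathcal L$ with
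\begin{equation}\label{eq:control}
\eta_i(t)=\int_0^t\big(b_i'(Q)[\eta]+\sqrt{c_i}\,u_i\big)ds,\qquad i\ge1,\ t\le T .
\end{equation}
In that case
\[
I_\sigma(\eta)=\frac12\int_0^T\bigg(\|u\|_{l^2}^2-\frac{(\sigma^2-\lambda)\langle v,u\rangle^2}{1+(\sigma^2-\lambda)\|v\|_{l^2}^2}\bigg)dt .
\]
\end{Proposition}

\begin{proof}
Let $m_i$ be the martingale part of $V_i(\bar X)$ in the natural filtration of $\bar X$. Put
\[
(\mathcal A_sz)_i:=\lambda r_{i-1}(Q(s))(z_{i-1}-z_i)-(z_i-z_{i+1}).
\]
Then $\mathring U(t)=\int_0^t\mathcal A_s\mathring U\,ds+m(t)$, so $w_\psi(t)=\int_0^t\mathcal A_sw_\psi\,ds+\E_*[\psi m(t)]$. Differentiate the integrated form of \eqref{eq:forward} at $q=Q$, using Lemma \ref{lm:derivative} and bounded convergence. This gives
\[
(\Kc z)_i(t)=\int_0^t\big((\mathcal A_s\Kc z)_i+\lambda(Q_{i-1}-Q_i)\,r'_{i-1}(Q)[z]\big)ds .
\]
Add the two equations and apply the product rule to $r_{i-1}(q)(q_{i-1}-q_i)=q_{i-1}^d-q_i^d$. It follows that $\eta=\Gc(\psi)$ is the unique solution of
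\[
\eta(t)=\int_0^tb'(Q)[\eta]\,ds+\E_*[\psi m(t)] .
\]

The martingales $m_i$ have no common jumps. Also $\E_*\langle m_i\rangle_t=\int_0^tc_i\,ds$ and $\E_*\langle m_i,M\rangle_t=\lambda\int_0^tR_i\,ds$. Hence $\iota u:=\sum_i\int_0^Tu_ic_i^{-1/2}dm_i$ is an isometry from $\mathcal L$ into $L^2(\P_*)$. Moreover, $\eta=\Gc(\Sigma\psi)$ holds exactly when \eqref{eq:control} holds with $u=\iota^*\Sigma\psi$.

We have $\dot e_{\iota u}=\lambda\langle v,u\rangle$, so \eqref{eq:P} gives $\|P\iota u\|^2=\lambda\int_0^T\langle v,u\rangle^2dt$. Since $\Sigma^2=1+(\sigma^2/\lambda-1)P$, the operator $\iota^*\Sigma^2\iota$ acts at each time as $1+(\sigma^2-\lambda)\,v\otimes v$. It has a bounded inverse, because $\|v\|_{l^2}^2\le1/\lambda$ and $\sigma>0$. The least value of $\|\psi\|^2$ subject to $\iota^*\Sigma\psi=u$ is therefore $\langle u,(\iota^*\Sigma^2\iota)^{-1}u\rangle$. Inverting the rank-one perturbation gives the formula.
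\end{proof}

\begin{Remark}
For Poisson arrivals, $\sigma^2=\lambda$, and Proposition \ref{prop:explicit} gives, whenever $I(\eta)<\infty$,
\[
I(\eta)=\frac12\sum_{i\ge1}\int_0^T\frac{(\dot\eta_i-b_i'(Q)[\eta])^2}{\lambda(Q_{i-1}^d-Q_i^d)+Q_i-Q_{i+1}}\,dt .
\]
This is the rate function of \cite{WW}, normalized as in Section 6 of that paper, namely as one half of a squared $L^2$ norm. Thus \cite[Theorem 3.1]{WW} follows from the case of Theorem \ref{thm:MDP} with $p=2$ and exponential FIFO servers.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{AR} R. Aghajani and K. Ramanan. The hydrodynamic limit of a randomized load balancing network. \emph{Ann. Appl. Probab.}, 29:2114--2174, 2019.
\bibitem{BBD} S. Bhamidi, A. Budhiraja, and M. Dewaskar. Near equilibrium fluctuations for supermarket models with growing choices. arXiv:2006.03621.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
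\bibitem{BLP} M. Bramson, Y. Lu, and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. \emph{Queueing Syst.}, 71:247--292, 2012.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24:1563--1588, 1996.
\bibitem{BDG} A. Budhiraja, P. Dupuis, and A. Ganguly. Moderate deviation principles for stochastic differential equations with jumps. \emph{Ann. Probab.}, 44:1723--1775, 2016.
\bibitem{BW17} A. Budhiraja and R. Wu. Moderate deviation principles for weakly interacting particle systems. \emph{Probab. Theory Related Fields}, 168:721--771, 2017.
\bibitem{BW25} A. Budhiraja and R. Wu. Large deviation asymptotics for the supermarket model with growing choices. arXiv:2508.08586.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem{GGZ} F. Gao, Y. Gao, and L. Zhu. Fluctuations and moderate deviations for the mean fields of Hawkes processes. arXiv:2307.15903.
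\bibitem{Gr00} C. Graham. Chaoticity on path space for a queueing network with selection of the shortest queue among several. \emph{J. Appl. Probab.}, 37:198--211, 2000.
\bibitem{Gr05} C. Graham. Functional central limit theorems for a large network in which customers join the shortest of several queues. \emph{Probab. Theory Related Fields}, 131:97--120, 2005.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LN} M. J. Luczak and J. Norris. Strong approximation for the supermarket model. \emph{Ann. Appl. Probab.}, 15:2038--2061, 2005.
\bibitem{Mitz} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.}, 12:1094--1104, 2001.
\bibitem{Puh} A. A. Puhalskii. Moderate deviations of many-server queues via idempotent processes. \emph{Adv. Appl. Probab.}, published online, 2024.
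\bibitem{PW} A. A. Puhalskii and W. Whitt. Functional large deviation principles for first-passage-time processes. \emph{Ann. Appl. Probab.}, 7:362--381, 1997.
\bibitem{Szn} A.-S. Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes in Math.} 1464, pages 165--251. Springer, 1991.
\bibitem{Tan} H. Tanaka. Limit theorems for certain diffusion processes with interaction. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}, pages 469--488. North-Holland, 1984.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VDK} N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Problemy Peredachi Informatsii}, 32:20--34, 1996.
\bibitem{WW} Z. Wang and R. Wu. Moderate deviation principle for Join-The-Shortest-Queue-d systems. arXiv:2503.03695.
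\bibitem{Yur} V. V. Yurinskii. Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.}, 6:473--499, 1976.
\end{thebibliography}
\end{document}
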